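\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Curse of Dimensionality for Semilinear Wave Equations: Sharp Bounds for Sampling and Conditionally Sharp Bounds for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to a constant factor in the exponent, the cost of approximating the Dirichlet wave equation on $(0,1)^d$, $d\ge2$, with constant damping and a globally Lipschitz nonlinearity that vanishes at zero. For data of unit energy and $L^2$-accuracy $\eps\le c/\sqrt d$ at a fixed time, the cost is $(1+1/(d\eps))^{\Theta(d)}$. This holds unconditionally for the number of samples of the data that a randomized algorithm needs per evaluation of the solution. The same quantity bounds the size of a deep tanh network for the solution, up to a polynomial in the size of the networks for the data. If exponentially hard one-way functions exist, this size is necessary even for data with very small networks. Ordinary one-way functions already exclude networks of polynomial size, in contrast to the heat equation. Here one-way functions are secure against circuits, and weights are at most exponential in the network size. The lower bounds include the linear equation and carry over to physics-informed neural networks of any depth.
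\end{abstract}

\end{frontmatter}

\section{Introduction}

The cost of grid-based methods for partial differential equations (PDEs) grows exponentially with the dimension. A main reason for the interest in neural networks as PDE solvers is the hope of avoiding this growth. For parabolic equations the hope has a rigorous basis. Solutions of semilinear heat equations are approximated by networks of polynomial size whenever their initial data are \cite{HJKN}, and similar results hold for physics-informed neural networks (PINNs) approximating Kolmogorov equations \cite{DRM}.

For semilinear wave equations, Lorenz, Bacho and Kutyniok \cite{LBK} construct PINNs with small residuals and bound the error in terms of the residuals. For data in $H^{k+1}\times H^k$, their networks have width of order $N^{d+1}$ and error of order $N^{-k+1}\ln^2N$. They name the exponential dependence on $d$ as the first limitation of their work. This leaves open whether it is caused by the construction or by the equation.

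In this article we show that, under standard assumptions from complexity theory, a curse of dimensionality is inherent in wave propagation, and we determine its size. We work on the cube, with constant damping and a Lipschitz nonlinearity. Most of our upper and lower bounds are expressed by the single function
\begin{equation}\label{Phi}
\Phi(d,K)=d\ln\Bigl(1+\frac Kd\Bigr),
\end{equation}
where $K$ is the highest frequency that has to be resolved.

\subsection{The Curse of Dimensionality Explained}

Counting arguments show that some functions in a Sobolev ball require large networks \cite{Yarotsky,MaoXu}. No method can therefore be efficient for all initial data. Following \cite{GHJW,HJKN}, one says that networks \emph{overcome the curse of dimensionality} for an equation if the following implication holds: whenever the data can be approximated to accuracy $\eps$ by networks of size polynomial in $d$ and $1/\eps$, so can the solution at time $T$, in $L^2((0,1)^d)$.

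Counting cannot refute this implication, because there are no more such solutions than there are small networks for the data. A lower bound has to show that the evolution turns a simple function into a complicated one.

\subsection{Complexity Results for Neural PDE Solvers}

The positive results \cite{GHJW,HJKN,DRM} turn one outcome of a Monte Carlo scheme into a network. In the semilinear case this is the multilevel Picard scheme of \cite{MLP}. They use that the heat kernel is a probability measure. The fundamental solution of the wave equation is a measure only for $d\le3$. In these dimensions probabilistic representations are available \cite{DMT}, and Mu\~noz and Valenzuela \cite{MV} obtain network approximations of nonlinear waves from representations of this kind. The PINN estimates in \cite{Qian,LBK} use networks whose width is exponential in $d$.

On the negative side, Feischl, Gr\"assle and Zehetgruber \cite{Feischl} prove conditional lower bounds on the running time of algorithms that receive networks as input. They point out that such bounds do not exclude small networks for individual solutions. Bacho, Selivanova and Ziegler \cite{BSZ} relate the running time for solving the wave equation to counting classes, and Schaeffer \cite{Schaeffer} proves lower bounds on network size over classes of semilinear equations. To our knowledge, matching bounds in $d$ and $\eps$ have not been obtained for wave equations with data given by networks or by samples.

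\subsection{Methodology}

We address three questions.
\begin{itemize}
\item[Q1.] If the data have small networks, how large a network suffices for the solution? How many samples of the data suffice to evaluate it?
\item[Q2.] Can any Monte Carlo method do with fewer samples?
\item[Q3.] Can any network, and in particular any PINN, be smaller?
\end{itemize}

For Q1 we show that, on frequencies up to $K$, wave propagation is close to convolution with a signed measure of total variation $e^{C\Phi(d,K)}$. We then sample a Picard iteration whose frequency cutoff grows from step to step.

For Q2 and Q3 we show that a wave of frequency $K$ can carry out a discrete Fourier transform on a group with $e^{c\Phi(d,K)}$ elements. The input is written into the initial data, and the output is read from a few values of the solution. The Fourier transform of random signs cannot be estimated from few samples, which answers Q2. The Fourier transform of a suitable simple function encodes the inverse of a one-way function, which answers Q3.

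Several ingredients are classical. The Gauss sum identity behind the transform is the fractional Talbot effect \cite{Berry}, which has been proposed for optical information processing \cite{Farias}. The functions we transform are variants of the Maiorana--McFarland bent functions \cite{KSW}; see \cite{GS} for their use in query complexity. We hash one-way functions as in \cite{HILL} and decode as in \cite{GL,Kitaev}. Multiplying a local Taylor polynomial by a polynomial window is a device from \cite{GSLW}. The passage between networks and Boolean circuits is standard, see \cite{Vardi}.

\subsection{Contributions}

In the setting of Section \ref{sec:wave}, our contributions are as follows.
\begin{itemize}
\item For data of unit energy, $e^{C\Phi(d,1/\eps)}$ samples suffice. So does a network of this size times a polynomial in the size of the data networks (Theorem \ref{upper}).
\item For $\eps\le c/\sqrt d$, every randomized algorithm needs $e^{c\Phi(d,1/\eps)}$ samples. This is unconditional (Theorem \ref{sampling}).
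\item If exponentially hard one-way functions exist, the same lower bound holds for the network size, for data with networks of size polynomial in $d$ and $\ln(1/\eps)$ (Theorem \ref{sharp}).
\item If one-way functions exist, networks with at most exponentially large weights do not overcome the curse of dimensionality, even for the linear equation with smooth bounded data (Theorem \ref{poly}).
\item Both conditional bounds apply to PINNs with small generalization error (Corollary \ref{pinn}).
\end{itemize}

\section{Mathematical Preliminaries}

Throughout, $d\ge2$, $\Omega=(0,1)^d$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

\begin{definition}[Network size]
A feed-forward tanh network with affine output layer has \emph{size at most $S$} if it has at most $S$ layers, each layer including the input has width at most $S$, and all weights and biases lie in $[-2^S,2^S]$. For $w\in L^2(\Omega)$, let $\cN(w,\eps)$ be the least size of a network $u_\theta$ with $\|u_\theta-w\|\le\eps$.
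\end{definition}

This is the class $\Theta_{S,S,2^S}$ of \cite{LBK}. Its members have at most $2S^3$ parameters. Note that always $\cN(w,\eps)\ge d$.

\begin{definition}[One-way functions \cite{Goldreich}]
Let $h$ be a polynomial-time computable map on binary strings whose output length depends only on the input length. A Boolean circuit \emph{inverts $h$ on $n$ bits with probability $\rho$} if, given $h(z)$ for uniform $z\in\{0,1\}^n$, it finds a preimage with probability at least $\rho$. We use two hypotheses.
\begin{itemize}
\item[(H1)] There is an $h$ such that, for every $\kappa>0$ and all large $n$, no circuit of size $n^\kappa$ inverts $h$ on $n$ bits with probability $n^{-\kappa}$.
\item[(H2)] There are $h$ and $\kappa\in(0,1)$ such that, for all large $n$, no circuit of size $2^{\kappa n}$ inverts $h$ on $n$ bits with probability $2^{-\kappa n}$.
\end{itemize}
\end{definition}

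Hypothesis (H1) is the basic assumption of cryptography, and (H2) is its exponential version. Both are unproved. Remark \ref{needed} explains why some hypothesis is to be expected.

The function \eqref{Phi} increases in both arguments and is concave in $K$. It satisfies
\begin{equation}\label{Phifacts}
\ln(1+K)\le\Phi(d,K)\le K,\qquad \Phi(d,K)\ge K\ln2\quad\text{if }K\le d.
\end{equation}
By concavity, multiplying $K$ by a constant changes $\Phi$ by at most a constant factor.

\section{The Semilinear Wave Equation}\label{sec:wave}

Fix $T>0$. We consider
\begin{equation}\label{wave}
\begin{cases}
u_{tt}-\Delta u+au_t+f(u)=0&\text{on }\Omega\times(0,T),\\
u(0)=u_0,\quad u_t(0)=u_1&\text{on }\Omega,\\
u=0&\text{on }\partial\Omega\times(0,T),
\end{cases}
\end{equation}
under two standing assumptions.
\begin{itemize}
\item[(A1)] The damping $a\ge0$ is constant.
\item[(A2)] The function $f:\R\to\R$ is globally Lipschitz and $f(0)=0$.
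\end{itemize}
Examples are the free wave equation, the sine-Gordon equation, and the damped equation on a square used in the experiments of \cite{LBK}.

The letters $c,C$ denote positive constants that depend only on $T$, $a$, an upper bound for $\operatorname{Lip}f$, and the one-way function when one is assumed. They never depend on $d$ or $\eps$. Further dependence is shown by a subscript.

Let $\Lambda=(-\Delta)^{1/2}$ with Dirichlet conditions. Then $\Lambda\ge\pi\sqrt d$, and $\|\Lambda w\|=\|\nabla w\|$ on $H^1_0(\Omega)$. For an integer $s\ge1$ put
\[
\cB^s_d=\{(u_0,u_1):\|\Lambda^su_0\|+\|\Lambda^{s-1}u_1\|\le1\}.
\]
Thus $\cB^1_d$ is the unit ball of the energy space.

The function $v=e^{at/2}u$ satisfies $v_{tt}-\Delta v=F(t,v)$, where $F(t,z)=a^2z/4-e^{at/2}f(e^{-at/2}z)$. We have $F(t,0)=0$, and $F$ is Lipschitz in $z$ with constant $A=a^2/4+\operatorname{Lip}f$. Solutions are understood through the formula
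\begin{equation}\label{duhamel}
v(t)=\cos(t\Lambda)u_0+\frac{\sin t\Lambda}{\Lambda}\Bigl(u_1+\frac a2u_0\Bigr)+\int_0^t\frac{\sin(t-\tau)\Lambda}{\Lambda}F(\tau,v(\tau))\,d\tau.
\end{equation}

\begin{proposition}[Existence and stability]\label{exist}
For $u_0,u_1\in L^2(\Omega)$ there is a unique solution in $C([0,T];L^2(\Omega))$. Any two solutions satisfy
\[
\|u(t)-\tilde u(t)\|\le C\bigl(\|u_0-\tilde u_0\|+\|\Lambda^{-1}(u_1-\tilde u_1)\|\bigr).
\]
For data in $\cB^1_d$ we have $\|\Lambda v(t)\|+\|\Lambda F(t,v(t))\|\le C$.
\end{proposition}

\begin{proof}
Since $\Lambda\ge1$, the first two claims follow from Picard iteration and Gr\"onwall's inequality. Applying $\Lambda$ to \eqref{duhamel} bounds $\|\Lambda v\|$. The chain rule in $H^1_0$ gives $\|\Lambda F(t,v)\|\le A\|\Lambda v\|$.
\end{proof}

\begin{definition}[Sampling complexity]
Consider randomized algorithms that receive $x\in\Omega$, evaluate $(u_0,u_1)$ at no more than $N$ adaptively chosen points, and return a number $U(x)$. Let $\cM_s(d,\eps)$ be the least $N$ for which some such algorithm satisfies $\E\|U-u(T)\|^2\le\eps^2$ for all continuous data in $\cB^s_d$.
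\end{definition}

Only evaluations of the data are counted. The points may depend on $x$, as in a Feynman--Kac scheme, so the algorithm need not recover the data. For the linear heat equation, $O(\eps^{-2})$ samples suffice in every dimension.

\section{Complexity Estimation for the Semilinear Wave Equation}

We now state the results. The proofs are in Appendix C.

\subsection{PINN Residuals}

For a network $u_\theta$ in the variables $(x,t)$, the generalization error of the PINN method \cite{Raissi} is given by
\begin{align*}
\mathcal E_G(\theta)^2={}&\|\partial_t^2u_\theta-\Delta u_\theta+a\partial_tu_\theta+f(u_\theta)\|^2_{L^2(\Omega\times(0,T))}+\|u_\theta\|^2_{L^2(\partial\Omega\times(0,T))}\\
&+\|u_\theta(0)-u_0\|^2+\|\partial_tu_\theta(0)-u_1\|^2.
\end{align*}
The loss in \cite{LBK} has two further nonnegative terms, so our lower bounds apply to it as well. We need an error estimate whose constant is polynomial in $d$ and independent of the network. The transposition method of \cite{LLT} provides one.

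\begin{proposition}\label{stab}
Every tanh network satisfies $\sup_{t\le T}\|u_\theta(t)-u(t)\|\le C\sqrt d\,\mathcal E_G(\theta)$.
\end{proposition}

\subsection{Question 1}

The first theorem bounds the complexity that the evolution can create.

\begin{theorem}\label{upper}
Let $d\ge2$ and $0<\eps\le1/2$. Then $\cM_1(d,\eps)\le e^{C\Phi(d,1/\eps)}$. Moreover, for all data in $\cB^1_d$,
\[
\cN(u(T),\eps)\le S^Ce^{C\Phi(d,1/\eps)},\qquad\text{where } S=\max_{i=0,1}\cN(u_i,c\eps).
\]
\end{theorem}

The exponential factor is never larger than $e^{C/\eps}$. For fixed $d$ it is $\eps^{-O(d)}$, as for a grid.

\subsection{Question 2}

No probabilistic representation of waves can improve on this number of samples, apart from the constant in the exponent.

\begin{theorem}\label{sampling}
There is $c>0$, and for each integer $s\ge1$ there is $c_s>0$, such that the following holds. If $d\ge2$ and $K:=c_s\eps^{-1/s}\ge\sqrt d$, then $\cM_s(d,\eps)\ge e^{c\Phi(d,K)}$.
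\end{theorem}

Together with Theorem \ref{upper}, the case $s=1$ gives the following.

\begin{corollary}\label{exact}
For $d\ge2$ and $\eps\le c/\sqrt d$,
\[
\Bigl(1+\frac1{d\eps}\Bigr)^{cd}\le\cM_1(d,\eps)\le\Bigl(1+\frac1{d\eps}\Bigr)^{Cd}.
\]
\end{corollary}

The restriction on $\eps$ is necessary up to the constant. Indeed $\|u(T)\|\le C/\sqrt d$ on $\cB^1_d$, so for $\eps\ge C/\sqrt d$ the zero function is accurate enough.

\subsection{Question 3}

A network may depend on the data in an arbitrary way, so Theorem \ref{sampling} does not limit its size. The next theorem shows that under (H2) this freedom does not help.

\begin{theorem}\label{sharp}
Assume (H2). There are $c,C>0$, and for each integer $s\ge1$ there is $c_s>0$, such that the following holds. If $d\ge2$ and $K:=c_s\eps^{-1/s}\ge\sqrt d$, then there are smooth data in $\cB^s_d$, depending on $\eps$, with
\[
\cN(u_i,\eta)\le\Bigl(d+\ln\frac1\eps+\ln\frac1\eta\Bigr)^C\quad(i=0,1,\ 0<\eta<1)
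\qquad\text{and}\qquad
\cN(u(T),\eps)\ge e^{c\Phi(d,K)}.
\]
\end{theorem}

For $s=1$ this matches Theorem \ref{upper}. The weaker hypothesis (H1) suffices to rule out polynomial size, and the data can then be bounded together with their derivatives.

\begin{theorem}\label{poly}
Assume (H1) and fix an integer $s\ge1$. There are $p>0$ and, for each $d\ge4$, smooth data $u_0^d,u_1^d$ vanishing on $\partial\Omega$ such that
\[
\sum_{|\nu|\le s}\|\partial^\nu u_i^d\|_{L^\infty}\le1,\qquad\cN(u_i^d,\eta)\le\Bigl(d+\ln\frac1\eta\Bigr)^{p}\quad(i=0,1,\ 0<\eta<1),
\]
while the corresponding solutions satisfy $d^{-r}\cN(u^d(T),d^{-p})\to\infty$ for every $r>0$.
\end{theorem}

\begin{corollary}\label{pinn}
Under (H1), PINNs with $\mathcal E_G(\theta)\le d^{-p-1}$ for the data of Theorem \ref{poly} have superpolynomial size. Under (H2), a PINN with $\mathcal E_G(\theta)\le c\eps/\sqrt d$ for the data of Theorem \ref{sharp} has size at least $ce^{c\Phi(d,K)}$. For fixed $d$ and $s$, this is at least $c_{d,s}\eps^{-cd/s}$.
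\end{corollary}

\begin{proof}
Setting $t=T$ in a network of size $S$ gives a network of size at most $CS$. Now apply Proposition \ref{stab}.
\end{proof}

With $s=k+1$, the construction in \cite{LBK} has width $\eps^{-(d+1)/(s-2)}$ up to logarithms. Under (H2), an exponent of order $d/s$ cannot be avoided on the cube, whatever the depth and the training method.

\begin{remark}
Data with energy norm $E$ are covered by replacing $\eps$ with $\eps/E$, since $f(E\,\cdot)/E$ has the same Lipschitz constant as $f$. A natural choice is $E=\sqrt d$, which allows every partial derivative to have norm of order one. For $\eps\le c$ and $d\ge\eps^{-2}$, the sampling complexity is then $\exp(\Theta(\sqrt d/\eps))$. Under (H2), so is the worst-case network size for data with networks of polynomial size. At fixed accuracy, the cost thus lies strictly between polynomial and exponential growth in $d$.
\end{remark}

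\begin{remark}\label{needed}
Let $f=0$. Truncate the sine series of $u(T)$ and compute its coefficients by Riemann sums of the data networks. The result is a sum of exponentially many efficiently computable terms. If the permanent had circuits of polynomial size, so would this sum \cite{Valiant}, and Lemma \ref{circuits} would give a small network. An unconditional proof of Theorem \ref{poly} would therefore settle a central open problem on circuit lower bounds.
\end{remark}

\begin{remark}
The lower bounds use the activation function only through Lemma \ref{circuits}(a). They hold equally for ReLU and sigmoid networks.
\end{remark}

\section{Conclusion}

For Lipschitz semilinear waves on the cube, the logarithm of the cost has order $d\ln(1+1/(d\eps))$ in the range $\eps\le c/\sqrt d$. This is unconditional for sampling and conditional on (H2) for networks. The obstruction comes from linear propagation, and it is present in every dimension $d\ge2$.

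Some limitations remain. The constants in the exponents do not match. The upper bound concerns the $L^2$-error at a fixed time, for deep networks. It makes no claim about PINN residuals or about training. Power nonlinearities, variable damping and general domains, which \cite{LBK} allows in low dimensions, are not treated. Finally, the lower bounds are for the worst case, and special classes of data may be much easier.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Results from Analysis}

We extend functions on $\Omega$ to be odd and $2$-periodic in each variable. This embeds $L^2(\Omega)$ isometrically in $L^2(\mathbb T)$, where $\mathbb T=(\R/2\Z)^d$ carries its uniform probability measure. If a finite measure $\mu$ on $\R^d$ has Fourier transform $m(|\xi|)$, then $\mu*w=m(\Lambda)w$ for $w\in L^2(\Omega)$. Convolution with $\mu$ has norm at most $\sup|m|$ on all of $L^2(\mathbb T)$.

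\begin{lemma}\label{kernel}
Let $K\ge2$ and $t\in[0,T]$, and let $G(\lambda)$ be $\cos(t\lambda)$ or $\sin(t\lambda)/\lambda$. There is a real measure $\mu$ on $\R^d$, depending measurably on $t$, with Fourier transform $m(|\xi|)$, such that
\[
|m(\lambda)-G(\lambda)|\le CK^{-2}+|G(\lambda)|1_{\lambda>K}\quad(\lambda\ge0),\qquad\|\mu\|_{TV}\le e^{C\Phi(d,K)}.
\]
\end{lemma}

\begin{proof}
Since $|G|\le1+T$ on the real line, the first bound follows if $m=\chi G+O(K^{-2})$, where $0\le\chi\le1$ and $\chi\ge1-2K^{-2}$ for $\lambda\le K$.

\emph{Case $K\le d$.} Put $y=e^{-\lambda^2/(2K^2)}$, so that $\lambda\le K$ implies $y\ge1/2$. For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

As $G$ is even and entire, $G^*(y)=G(K\sqrt{-2\ln y})$ is holomorphic for $|y-1|<1$. It is bounded by $e^{CK}$ for $|y-1|\le7/8$. By Cauchy's estimate, its $j$th Taylor coefficient at $1$ is at most $e^{CK}(8/7)^j$. The Taylor polynomial $p_N$ therefore satisfies
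\[
|G^*-p_N|\le7e^{CK}(6/7)^N\quad\text{on }[1/4,1],\qquad|p_N|_1\le e^{CK}\sum_{j\le N}(16/7)^j.
\]
Choose $N=O(K)$ so that the first bound is at most $K^{-2}$. Then $|p_N|_1\le e^{CK}$. Now let
\[
\chi(y)=\sum_{j\ge3N'/8}\binom{N'}jy^j(1-y)^{N'-j}.
\]
We have $|\chi|_1\le3^{N'}$. By Hoeffding's inequality, $\chi\le e^{-N'/32}$ on $[0,1/4]$ and $1-\chi\le e^{-N'/32}$ on $[1/2,1]$. For a suitable $N'=O(K)$ we obtain $|\chi(p_N-G^*)|\le K^{-2}$ on $(0,1]$ and $\chi\ge1-K^{-2}$ on $[1/2,1]$.

Take $m=(\chi p_N)(y)$. Each power $y^j$ is the Fourier transform of a Gaussian probability measure. Hence $\|\mu\|_{TV}\le|\chi p_N|_1\le e^{CK}$, which suffices by \eqref{Phifacts}.

\emph{Case $K>d$.} Let $B_r$ be the centered ball of radius $r$, and recall that $|B_1|^2\le(2\pi e/d)^d$. Let $\beta$ be the uniform probability density on $B_r$ with $r=11$. The Bessel function $J_{d/2}$ is bounded by one, so
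\[
|\hat\beta(\xi)|=\Gamma(d/2+1)\Bigl(\frac2{r|\xi|}\Bigr)^{d/2}|J_{d/2}(r|\xi|)|\le\Bigl(\frac d{r|\xi|}\Bigr)^{d/2}.
\]
Thus $\int_{|\xi|>K}\hat\beta^4\le|B_1|(d/r)^{2d}K^{-d}$. By Plancherel and Cauchy--Schwarz, $\int\hat\beta^4=(2\pi)^d\|\beta*\beta\|_2^2\ge(2\pi)^d/|B_{2r}|$. The probability density $\gamma=\hat\beta^4/\int\hat\beta^4$ therefore satisfies
\[
\int_{|\xi|>K}\gamma\le\Bigl(\frac{2ed}{rK}\Bigr)^d\le\Bigl(\frac d{2K}\Bigr)^d\le d^22^{-d}K^{-2}\le2K^{-2}.
\]

Take $\chi=1_{B_{2K}}*\gamma$ and $m=\chi G$. The inverse Fourier transform of $\chi$ contains the factor $\beta*\beta*\beta*\beta$, so it is supported in $B_{4r}$. By finite speed of propagation, the inverse transform $k$ of $m$ is supported in $B_{4r+T}$. Since $\int\chi^2\le\int\chi=|B_{2K}|$,
\[
\|k\|_1^2\le|B_{4r+T}|\,\|k\|_2^2\le(1+T)^2|B_{4r+T}|\,|B_{2K}|\le(CK/d)^d\le e^{C\Phi(d,K)}.\qedhere
\]
\end{proof}

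We next construct the waves that perform a Fourier transform. Let $1\le D<d$, let $P\ge2$ be even, and let $q\ge1$ be an integer. Let $\varphi\in C^\infty(\R)$ be real and supported in $[0,1]$, with $\|\varphi\|_2=1$. Put $\sigma=\|\varphi''\|_2$, so that $1\le\|\varphi'\|_2^2\le\sigma$. For $\delta\in(0,1)$ and a large constant $C_0$, assume that
\begin{equation}\label{omega}
\omega:=\frac{\pi TPq^2}2\ge C_0\max\Bigl\{\sqrt d,\ \frac{\sigma^2DP^2}{\delta^2}\Bigr\}.
\end{equation}
Set $\lambda_0=\|\varphi'\|_2^2P^2q^2$. Then $D\lambda_0$ and $\pi^2d$ are both at most $\omega^2/4$. Hence
\[
M=\Bigl\lfloor\pi^{-1}\sqrt{\omega^2-\pi^2(d-1-D)-D\lambda_0}\Bigr\rfloor
\]
satisfies $\omega/2\le\pi M\le\omega$.

For $j\in\Z_P=\Z/P\Z$ define
\[
b_j(x)=\sqrt P\sum_{l\in\Z}\varphi\bigl(P(x-2l)-2j\bigr),\qquad e_j(x)=b_j(x)-b_j(-x).
\]
Divide $\R/2\Z$ into the cells $[l/P,(l+1)/P]$. The functions $b_j$ occupy the even cells and their reflections occupy the odd ones. For $j\in\Z_P^D$ let
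\[
E_j(x)=Y(x)\prod_{i\le D}e_{j_i}(qx_i),\qquad Y(x)=\sqrt2\sin(\pi Mx_d)\prod_{D<i<d}\sqrt2\sin(\pi x_i).
\]
These are smooth unit vectors in $L^2(\Omega)$, and their supports have disjoint interiors.

Write $\varrho(j)=e^{i\pi|j|^2/P}$, which is well defined on $\Z_P^D$ because $P$ is even. For a unit vector $g\in\ell^2(\Z_P^D)$ set
\[
\hat g(k)=P^{-D/2}\sum_jg(j)e^{-2\pi ij\cdot k/P},\qquad\Psi_g=\sum_j\overline{\varrho(j)}\,g(j)E_j.
\]
Given an amplitude $\alpha\in(0,1]$, let $u^g$ solve \eqref{wave} with
\begin{equation}\label{data}
u_0=\alpha\operatorname{Re}\Psi_g,\qquad u_1=\alpha\omega\operatorname{Im}\Psi_g.
\end{equation}

\begin{proposition}\label{talbot}
Assume \eqref{omega} and put $Z=\alpha^{-1}e^{aT/2}\bigl(u^g(T)+iu^{-ig}(T)\bigr)$. Then $\|Z\|\le C$. There is a number $\zeta$ of modulus one, independent of $g$, such that
\[
\sum_k\bigl|\langle Z,E_k\rangle-\zeta\varrho(k)\hat g(k)\bigr|^2\le\delta^2.
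\]
Moreover $\|\Lambda^s\Psi_g\|\le C_{s,\varphi}\,\omega^s$ for all integers $s\ge0$.
\end{proposition}

\begin{proof}
Write $\Psi=\Psi_g$ and $\Delta'=\sum_{i\le D}\partial_i^2$.

\emph{Step 1: the Talbot identity.} The operator $\exp(i\partial_x^2/(\pi P))$ multiplies $e^{i\pi mx}$ by $e^{-i\pi m^2/P}$. This sequence is $P$-periodic in $m$. Completing the square in its Fourier coefficients gives
\[
e^{-i\pi m^2/P}=\zeta_0P^{-1/2}\sum_{l\in\Z_P}e^{i\pi l^2/P}e^{-2\pi ilm/P},
\]
and $|\zeta_0|=1$ by Parseval's identity. The factor $e^{-2\pi ilm/P}$ is the multiplier of translation by $2l/P$, which maps $b_j$ to $b_{j+l}$. The operator commutes with reflection, so it maps $e_j$ to $\zeta_0P^{-1/2}\sum_ke^{i\pi(k-j)^2/P}e_k$. Since $T/(2\omega)=1/(\pi Pq^2)$, we obtain
\begin{equation}\label{gauss}
e^{iT\Delta'/(2\omega)}\Psi=\zeta_0^D\sum_k\varrho(k)\hat g(k)E_k.
\end{equation}

\emph{Step 2: concentration of the frequency.} Let $\mathcal H$ be the closed subspace of functions $Y(x)\psi(x_1,\dots,x_D)$. The projection onto $\mathcal H$ commutes with $\Lambda$. On $\mathcal H$ we have $\Lambda\ge\omega/2$ and, by the choice of $M$,
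\begin{equation}\label{Lambda2}
\Lambda^2=\pi^2(M^2+d-1-D)-\Delta'=\omega^2+\sum_{i\le D}(-\partial_i^2-\lambda_0)-r_0,\qquad0\le r_0\le2\pi\omega.
\end{equation}
In one variable, $(-\partial^2-\lambda_0)[e_j(q\,\cdot)]$ is orthogonal to $e_j(q\,\cdot)$ and has norm at most $\sigma P^2q^2$. The $D$ functions $(-\partial_i^2-\lambda_0)E_j$ are therefore mutually orthogonal. Terms with different $j$ are orthogonal because of their supports. Using $|\lambda-\omega|\le|\lambda^2-\omega^2|/\omega$, we find
\[
\|(\Lambda-\omega)\Psi\|\le\frac{\sigma\sqrt DP^2q^2}{\omega}+2\pi\le C\sigma\sqrt DP=:R.
\]

Now use the identity
\[
\Lambda=\omega+\frac{\Lambda^2-\omega^2}{2\omega}-\frac{(\Lambda-\omega)^2}{2\omega}
\]
and the inequality $|e^{iy}-1|\le\sqrt{2|y|}$. They give a number $\zeta_1$ of modulus one, independent of $g$, with
\begin{equation}\label{paraxial}
\bigl\|e^{-iT\Lambda}\Psi-\zeta_1e^{iT\Delta'/(2\omega)}\Psi\bigr\|\le R\sqrt{T/\omega}.
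\end{equation}

\emph{Step 3: the full equation.} For the data \eqref{data}, Proposition \ref{exist} gives $\|v(t)\|\le C\alpha$. The same holds for $-ig$, so $\|Z\|\le C$. Project \eqref{duhamel} onto $\mathcal H$. Since $\Lambda\ge\omega/2$ there, the integral and the term with $au_0/2$ contribute at most $C\alpha/\omega$. The remaining terms differ from
\[
\alpha\cos(T\Lambda)\operatorname{Re}\Psi+\alpha\sin(T\Lambda)\operatorname{Im}\Psi=\alpha\operatorname{Re}\bigl(e^{-iT\Lambda}\Psi\bigr)
\]
by at most $\alpha\|(\omega\Lambda^{-1}-1)\Psi\|\le2\alpha R/\omega$. Replacing $g$ by $-ig$ gives the imaginary part. The projection of $Z$ is thus within $CR/\omega$ of $e^{-iT\Lambda}\Psi$.

Each $E_k$ lies in $\mathcal H$. By \eqref{gauss}, \eqref{paraxial} and Bessel's inequality, the sum in the statement is at most $CR^2/\omega$, with $\zeta=\zeta_0^D\zeta_1$. This is at most $\delta^2$ when $C_0$ is large.

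\emph{Step 4: smoothness.} Expand the $s$th power of the first expression in \eqref{Lambda2}. A product of $l\le s$ second derivatives applied to $E_j$ has norm at most $C_{s,\varphi}(Pq)^{2l}$. Using the supports again,
\[
\|\Lambda^{2s}\Psi\|\le C_{s,\varphi}(\omega^2+DP^2q^2)^s\le C_{s,\varphi}\,\omega^{2s}.
\]
Finally $\|\Lambda^s\Psi\|^2\le\|\Lambda^{2s}\Psi\|$, since $\|\Psi\|=1$.
\end{proof}

The coefficients $\langle Z,E_k\rangle$ can be read from few point values. Let $\Xi(x)=Y(x)\prod_{i\le D}b_0(qx_i)$. Then $\Xi^2$ is a probability density on $(-1,1)^D\times(0,1)^{d-D}$. For $k\in\{0,\dots,P-1\}^D$ put $x_k=(2k/(Pq),0)\in\R^d$.

\begin{lemma}\label{readout}
Let $X_1,\dots,X_{N_0}$ be independent with density $\Xi^2$. For $V\in L^2(\Omega)$ define
\[
I_k(V)=\frac1{N_0}\sum_{l=1}^{N_0}\frac{V(X_l+x_k)}{\Xi(X_l)}.
\]
Then $\E\sum_k|I_k(V)-\langle V,E_k\rangle|^2\le\|V\|^2/N_0$.
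\end{lemma}

\begin{proof}
In one variable, oddness and periodicity give
\[
\int_0^1V(x)e_k(qx)\,dx=\int_{-1}^1V(x)b_k(qx)\,dx=\int_{-1}^1V\Bigl(x+\frac{2k}{Pq}\Bigr)b_0(qx)\,dx.
\]
Applying this in the first $D$ variables shows that each summand has mean $\langle V,E_k\rangle$. By the same reflection, its second moment is
\[
\int_{\{\Xi\ne0\}}|V(x+x_k)|^2\,dx=\int_{\Omega\cap\{E_k\ne0\}}|V|^2\,dx.
\]
The sets on the right are disjoint, so these moments sum to at most $\|V\|^2$.
\end{proof}

\section{Results about Networks and Circuits}

\begin{lemma}\label{circuits}
\emph{(a)} For a network of size $S$ and $k\ge1$, a circuit of size $(S+k)^C$ computes its value at $x\in\overline\Omega$ up to $2^{-k}$ from the leading binary digits of $x$.

\emph{(b)} Let $0<\eta<1$ and $|w|\le b$ with $b\in\mathbb N$. Suppose that a circuit of size $S$ computes $w(x)$ up to $\eta/2$ from the first $S$ digits of each coordinate, outside a set of measure $(\eta/8b)^2$. Then $\cN(w,\eta)\le(S+d+\ln(b/\eta))^C$.
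\end{lemma}

\begin{proof}
(a) An error in an input, a parameter or an intermediate value is amplified by at most $2^{CS^2}$. It suffices to work with $CS^2+k$ digits. Arithmetic and tanh can be evaluated at a cost polynomial in the number of digits.

(b) Clip the output to $[-b,b]$. The resulting step function is within $3\eta/4$ of $w$ in $L^2$. It is an affine function of the output bits, with coefficients of total size at most $Cb$.

Each Boolean gate is a threshold function with margin $1/2$. The $k$th digit $\beta_k$ of a coordinate $y$ is the threshold of $y-\sum_{i<k}2^{-i}\beta_i-2^{-k}$. It has margin $\gamma$ unless $y$ is within $\gamma$ of $2^{-S}\Z$. The exceptional points have measure at most $Cd2^S\gamma$.

Compute one threshold per layer using $(1+\tanh(Rz))/2$. Carry earlier values along using $R\tanh(z/R)=z+O(R^{-2})$. By induction on the layers, a value of $R$ polynomial in $S$, $d$ and $1/\gamma$ keeps all errors below $\gamma/8$ away from the exceptional points. At those points the output remains bounded by $Cb$. Taking $\gamma=c\eta^2/(b^2d2^S)$ makes the additional $L^2$-error at most $\eta/4$.
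\end{proof}

The next lemma gives a simple function whose Fourier transform is hard to approximate.

\begin{lemma}\label{crypto}
Let $Q\ge2$ be a power of two, $P=Q^2$ and $n=D\log_2Q\ge3$. Let $1\le\ell\le n$ be an integer, and let $h$ be polynomial-time computable. There is a unit vector $g\in\ell^2(\Z_P^D)$ with $|g|\le2P^{-D/2}$ and the following properties.

\emph{(a)} Its entries can be computed to $b$ digits by a circuit of size $(n+b)^C$.

\emph{(b)} If a circuit of size $S$ computes the entries of a vector $\tilde g$ with $\|\tilde g-\hat g\|_{\ell^2}\le2^{-5}\sqrt{\ell/n}$, then a circuit of size $(S+n)^C$ inverts $h$ on $n-2$ bits with probability $2^{-\ell-5}\ell/n$.
\end{lemma}

\begin{proof}
Identify $\{0,\dots,Q-1\}^D$ with $\{0,1\}^n$. Let $I$ be the set of strings that begin with two zeros, and regard $h$ as a function on $I$. Put $\beta=\ell/(2n)$.

\emph{Step 1: hashing.} The numbers $\log_2|h^{-1}(h(z))|$ lie in $[0,n-2]$. By the pigeonhole principle there is an integer $0\le k\le2n$ such that at least $\beta|I|$ points $z$ satisfy
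\begin{equation}\label{fibre}
2^{k-\ell}<|h^{-1}(h(z))|\le2^k.
\end{equation}
Let $L_1$ and $L_2$ be independent uniformly random $\mathbb F_2$-linear maps with $k+2$ and $n$ output bits. Put $H(z)=L_2(h(z),L_1z)$.

Fix $z$ satisfying \eqref{fibre}. With probability at most $2^k2^{-k-2}=1/4$, another point has the same pair $(h(z),L_1z)$. With probability at most $|I|2^{-n}=1/4$, a different pair has the same image under $L_2$. We can therefore fix $L_1,L_2$ so that at least $\beta|I|/2$ points $z$ satisfy \eqref{fibre} and are the only preimage of $H(z)$. Call these points \emph{isolated}.

\emph{Step 2: the vector.} For $y,z\in\{0,\dots,Q-1\}^D$ define
\[
g(Qy+z)=2^{1-n}\,1_I(z)\,e^{2\pi iy\cdot H(z)/Q}.
\]
Since $P^{D/2}=2^n$, this is a unit vector with the stated bound, and (a) holds. Summing over $y$ first, we get, for $w,r\in\{0,\dots,Q-1\}^D$,
\begin{equation}\label{dual}
2^{n-1}\hat g(w+Qr)=\sum_{z\in I:\,H(z)=w}e^{-2\pi iz\cdot w/Q^2}e^{-2\pi iz\cdot r/Q}.
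\end{equation}
If $w=H(z)$ with $z$ isolated, the right side is a single character in $r$ times a constant of modulus one.

\emph{Step 3: decoding.} Let $\Gamma_w(r)=2^{n-1}\tilde g(w+Qr)$. Let $\epsilon_w$ be its mean square deviation from \eqref{dual}, for uniform $r$. Then
\[
\sum_w\epsilon_w=|I|\,\|\tilde g-\hat g\|_{\ell^2}^2\le\beta|I|/512.
\]
Hence at least $\beta|I|/4$ isolated points $z$ have $\epsilon_{H(z)}\le1/128$. Call them \emph{good}.

Let $z$ be good and $w=H(z)$. The deviation exceeds $1/4$ for at most $1/8$ of all $r$. Thus, for any fixed $r'$ and with addition modulo $Q$,
\[
\Bigl|\Gamma_w(r)\overline{\Gamma_w(r+r')}-e^{2\pi iz\cdot r'/Q}\Bigr|\le\frac9{16}
\]
with probability at least $3/4$. Let $r'$ be $Q2^{-b-1}$ times the $i$th unit vector, where $0\le b<\log_2Q$. The exponential is then $e^{2\pi iz_i/2^{b+1}}$. If the $b$ lowest bits of $z_i$ are known, their contribution can be divided out. What remains is $\pm1$, according to the next bit. The sign of the real part therefore gives that bit with probability at least $3/4$.

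A majority vote over $Cn$ independent values of $r$ fails with probability less than $2^{-n}/n$. By a union bound, one fixed list of values works for all bits of all good points. This gives a circuit of size $(S+n)^C$ that maps $H(z)$ to $z$ for every good $z$.

\emph{Step 4: inversion.} Given $h(z_0)$ with $z_0$ uniform in $I$, choose $\xi\in\{0,1\}^{k+2}$ at random and decode $L_2(h(z_0),\xi)$. This finds a preimage whenever $(h(z_0),\xi)=(h(z),L_1z)$ for a good $z$. These events are disjoint. By \eqref{fibre}, each has probability at least $2^{k-\ell}|I|^{-1}2^{-k-2}$. The success probability is thus at least $\beta2^{-\ell-4}$. Fixing the best $\xi$ proves (b).
\end{proof}

\section{Proofs of the Complexity Bounds}

\begin{proof}[Proof of Proposition \ref{stab}]
Let $w=e^{at/2}(u_\theta-u)$. Fix $t$ and a finite sine sum $\phi$ with $\|\phi\|=1$. The function $\psi(\tau)=\Lambda^{-1}\sin((t-\tau)\Lambda)\phi$ is a smooth free wave with $\|\psi_\tau\|^2+\|\nabla\psi\|^2=1$.

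The vector field $X(x)=2x-(1,\dots,1)$ has normal component one on $\partial\Omega$, and $|X|\le\sqrt d$. Multiplying $\psi_{\tau\tau}-\Delta\psi=0$ by $X\cdot\nabla\psi$ and integrating by parts gives
\[
\frac12\int_0^t\!\!\int_{\partial\Omega}|\partial_\nu\psi|^2=\Bigl[\int_\Omega\psi_\tau X\cdot\nabla\psi\Bigr]_0^t+\int_0^t\!\!\int_\Omega\bigl(d\,\psi_\tau^2+(2-d)|\nabla\psi|^2\bigr)\le\sqrt d+dT.
\]
Green's formula for $e^{at/2}u_\theta$, together with \eqref{duhamel}, gives
\[
\langle w(t),\phi\rangle=\langle w_\tau(0),\psi(0)\rangle-\langle w(0),\psi_\tau(0)\rangle+\int_0^t\langle w_{\tau\tau}-\Delta w,\psi\rangle\,d\tau-\int_0^t\!\!\int_{\partial\Omega}w\,\partial_\nu\psi.
\]
Here $w_{\tau\tau}-\Delta w$ is $e^{a\tau/2}$ times the PDE residual, plus a term bounded by $A|w|$. Taking the supremum over $\phi$ yields $\|w(t)\|\le C\sqrt d\,\mathcal E_G(\theta)+A\int_0^t\|w\|\,d\tau$. Gr\"onwall's inequality finishes the proof.
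\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $K=4^J$ with $J\ge1$, and write $\Phi=\Phi(d,K)$. It suffices to reach error $C/K$ at the stated cost, given networks within $1/K$ of the data. We then choose $K$ comparable to a large multiple of $1/\eps$.

\emph{Case $d<\sqrt K$.} Here $K^d\le(K/d)^{2d}\le e^{2\Phi}$. Consider the $K^d$ eigenfunctions $\prod_i\sqrt2\sin(\pi m_ix_i)$ with all $m_i\le K$. By Proposition \ref{exist}, the projection of $u(T)$ onto their span has error at most $C/K$. Lemma \ref{circuits}(b) turns this finite sum into a network of size $e^{C\Phi}$.

For the sampling bound, estimate the corresponding coefficients of $u_0$ and $u_1$ from $2^dK^{d+2}$ uniform points. The eigenfunctions are bounded by $2^{d/2}$, so the total mean square error of the coefficients is at most $K^{-2}$. The omitted modes contribute at most $1/K$ in the norm $\|u_0\|+\|\Lambda^{-1}u_1\|$. By Proposition \ref{exist}, the exact solution for the estimated data has root mean square error at most $C/K$.

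\emph{Case $d\ge\sqrt K$.} Here $\Phi\ge\sqrt K\ln(1+\sqrt K)\ge\sqrt K$. We work in $L^2(\mathbb T)$.

\emph{Step 1: a truncated Picard map.} Let $\tilde u_i$ be the data themselves for the sampling bound, and networks within $1/K$ of them for the network bound. Let $\tilde F(\tau,\cdot)$ be the piecewise linear interpolant of $F(\tau,\cdot)$ at $0$ and $\pm(1+1/K)^k$, $k\in\Z$. It is $A$-Lipschitz, and $|\tilde F(\tau,z)-F(\tau,z)|\le A|z|/K$.

Let $\mu_{t,K}$ and $\nu_{t,K}$ be the measures of Lemma \ref{kernel} for the cosine and the sine symbol. For $1\le j\le J$ define
\[
\mathcal P_jV(t)=\mu_{t,K}*\tilde u_0+\nu_{t,K}*\Bigl(\tilde u_1+\frac a2\tilde u_0\Bigr)+\int_0^t\nu_{t-\tau,2^j}*\tilde F(\tau,V(\tau))\,d\tau.
\]
All these convolutions have operator norm at most $C$. We claim that
\begin{equation}\label{consistent}
\|\mathcal P_jv(t)-v(t)\|\le C4^{-j}.
\end{equation}
Removing the tildes costs $C/K$. By Lemma \ref{kernel}, the first two terms then differ from those in \eqref{duhamel} by at most $C/K$. The integrands differ by at most
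\[
C4^{-j}\|F(\tau,v)\|+\|\Lambda^{-1}1_{\Lambda>2^j}F(\tau,v)\|\le C4^{-j}\|\Lambda F(\tau,v)\|.
\]
Proposition \ref{exist} now gives \eqref{consistent}. Note that the nonlinear term needs frequencies only up to $2^J=\sqrt K$.

\emph{Step 2: sampling.} A \emph{sample} of $\mu*w$ is the function $\pm\|\mu\|_{TV}\,w(\cdot-\xi)$, where $\xi$ has law $|\mu|/\|\mu\|_{TV}$ and the sign is that of $\mu$ at $\xi$. It has mean $\mu*w$ and norm $\|\mu\|_{TV}\|w\|$.

Set $V_0=0$ and define random functions $V_j(t)$ recursively. Replace each of the first two terms of $\mathcal P_j$ by the average of $N$ independent samples. Replace the integral by $t$ times the average of $N_j$ independent samples of $\nu_{t-\tau,2^j}*\tilde F(\tau,V_{j-1}(\tau))$. Each of these uses a fresh uniform $\tau\in[0,t]$ and a fresh copy of $V_{j-1}(\tau)$.

Let $\epsilon_j(t)^2=\E\|V_j(t)-v(t)\|^2$. We bound the bias with \eqref{consistent} and the operator norms. We bound the standard deviation with the total variations, using $\Phi(d,2^j)\le2^j$. This gives
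\[
\epsilon_j(t)\le C4^{-j}+C\int_0^t\epsilon_{j-1}(\tau)\,d\tau+\frac{e^{C\Phi}}{\sqrt N}+\frac{e^{C2^j}}{\sqrt{N_j}}\Bigl(1+\sup_\tau\epsilon_{j-1}(\tau)\Bigr).
\]
Put $\epsilon_j^*=\sup_te^{-\gamma t}\epsilon_j(t)$, with a constant $\gamma$ so large that the integral contributes at most $\epsilon_{j-1}^*/16$. Then take $N=\lceil e^{C'\Phi}\rceil$ and $N_j=\lceil e^{C'2^j}\rceil$ with $C'$ large. Since $K\le e^\Phi$, we obtain
\[
\epsilon_j^*\le C4^{-j}+\epsilon_{j-1}^*/8,\qquad\text{hence}\qquad\epsilon_J^*\le C/K.
\]

Count evaluations of the data, applications of $\tilde F$ and scalar operations. The number $n_j$ of these needed for one value of $V_j(t)$ satisfies $n_j\le CN+N_j(n_{j-1}+C)$. Hence $n_J\le Ne^{C\sqrt K}\le e^{C\Phi}$.

To return to $\Omega$, choose independent uniform signs $\varsigma_i$ and put
\[
U(x)=e^{-aT/2}\,\varsigma_1\cdots\varsigma_d\,V_J(T)(\varsigma_1x_1,\dots,\varsigma_dx_d).
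\]
Since $v$ is odd in each variable, the mean square error of $U$ on $\Omega$ is $e^{-aT}\epsilon_J(T)^2\le C/K^2$. This proves the sampling bound.

\emph{Step 3: the network.} Fix an outcome with $\|U-u(T)\|\le C/K$. It is built from $e^{C\Phi}$ operations of three kinds. The first evaluates the odd extension of a data network at a fixed shift and reflection of $x$. The second forms a linear combination with fixed coefficients of size at most $e^{C\Phi}$. The third applies $\tilde F(\tau,\cdot)$ with a fixed $\tau$.

All values and all amplification factors of rounding errors have logarithm at most $(Se^\Phi)^C$. Evaluating $\tilde F(\tau,\cdot)$ on $[-2^k,2^k]$ up to $2^{-k}$ requires a table of $CKk$ nodes. The only discontinuities lie on $de^{C\Phi}$ coordinate hyperplanes, whose thin neighborhoods we discard. By Lemma \ref{circuits}(a), the hypothesis of Lemma \ref{circuits}(b) holds for $U$ with $\eta=1/K$ and a circuit of size $(Se^\Phi)^C$. That lemma gives the required network.
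\end{proof}

\paragraph{Parameters for Theorems \ref{sampling} and \ref{sharp}}
Let $\varphi$ be the normalized multiple of $\exp(-1/(x(1-x)))$ on $(0,1)$, extended by zero. Let $\delta$ be a constant, specified in each proof. Put $K'=C_1K$, where $C_1$ is large and may depend on $s$. With $c_0=\min\{1,\ 2/(\pi T),\ \delta^2/(4C_0\sigma^2)\}$, set
\[
D=\min\{d-1,\lfloor c_0K'/16\rfloor\}\ge1.
\]
Let $Q\ge2$ be the largest power of two with $DQ^4\le c_0K'$, and let $P=Q^2$. Let $q$ be the largest integer with $\omega\le K'$. Then $q\ge1$ and $\omega\ge K'/4$. Since $K\ge\sqrt d$, condition \eqref{omega} holds.

The number $n=D\log_2Q$ satisfies
\begin{equation}\label{bits}
n\ge c\,\Phi(d,K')\ge c\,\Phi(d,K),
\end{equation}
with $c$ independent of $s$. Indeed, if $D<d-1$ then $n\ge D\ge cK'$. If $D=d-1$, then $Q^8\ge(2Q)^4>c_0K'/d$, so $1+K'/d\le Q^C$. In particular $n\ge c\ln C_1$ is as large as we wish.

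By Proposition \ref{talbot}, the data \eqref{data} lie in $\cB^s_d$ for $\alpha=1/(C_sK'^s)$. Since $\eps=(c_sC_1/K')^s$, we may finally choose $c_s$ so small that
\begin{equation}\label{accuracy}
2e^{aT/2}\eps\le\delta\alpha.
\end{equation}

\begin{proof}[Proof of Theorem \ref{sampling}]
Take $\delta=1/6$. The group $\Z_P^D$ has $4^n$ elements. Let $g(j)=\pm2^{-n}$ with independent uniform signs. At any point at most one $E_j$ is nonzero. One evaluation of the data therefore reveals at most one sign.

Suppose an algorithm reaches accuracy $\eps$ with $N$ evaluations. Run it on the data for $g$ and for $-ig$, and combine the outputs into $\tilde Z$ as in the definition of $Z$. By \eqref{accuracy}, $\E\|\tilde Z-Z\|^2\le\delta^2$. Put
\begin{equation}\label{estimate}
\tilde g(k)=\overline{\zeta\varrho(k)}\,I_k(\tilde Z),\qquad N_0=\lceil C/\delta^2\rceil.
\end{equation}
Proposition \ref{talbot}, Bessel's inequality and Lemma \ref{readout} give $\E\|\tilde g-\hat g\|_{\ell^2}^2\le(3\delta)^2=1/4$.

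Now fix $k$. The computation of $\tilde g(k)$ reads at most $2N_0N$ signs. Conditionally on these signs and on the randomness of the computation, the other signs remain independent and uniform. Each contributes $16^{-n}$ to the conditional variance of $\hat g(k)$. Hence
\[
\E|\tilde g(k)-\hat g(k)|^2\ge(4^n-2N_0N)16^{-n}.
\]
Summing over $k$ gives $1-2N_0N4^{-n}\le1/4$. Thus $N\ge c4^n\ge2^n$, and \eqref{bits} finishes the proof.
\end{proof}

The two remaining proofs share the following reduction.

\begin{lemma}\label{reduce}
Assume \eqref{omega} and \eqref{accuracy}. Let $g$ be given by Lemma \ref{crypto}, and let $\delta\le2^{-7}\sqrt{\ell/n}$. Put
\[
S=\max\bigl\{\cN(u^g(T),\eps),\ \cN(u^{-ig}(T),\eps)\bigr\}.
\]
Then a circuit of size $(S+\ln(\omega/\alpha)+1/\delta)^C$ inverts $h$ on $n-2$ bits with probability $2^{-\ell-5}\ell/n$.
\end{lemma}

\begin{proof}
Combine the two networks into $\tilde Z$, so that $\|\tilde Z-Z\|\le\delta$. Define $\tilde g$ by \eqref{estimate}. By Lemma \ref{readout} and Markov's inequality, $\|\tilde g-\hat g\|_{\ell^2}\le3\delta$ with probability at least $1/2$.

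For any $\gamma>0$, the event $|\Xi(X_l)|<\gamma$ has probability at most $2^D\gamma^2$. So with probability at least $3/4$, all $|\Xi(X_l)|$ are at least $2^{-D}/(2N_0)$. Fix points $X_l$ with both properties.

The first $D$ coordinates of $X_l+x_k$ lie inside cells of the grid $(Pq)^{-1}\Z$. Integer arithmetic on the cell indices determines the reflection into $\Omega$ and its sign. By Lemma \ref{circuits}(a), a circuit of the stated size computes $\tilde g(k)$ up to $\delta2^{-n}$. Here we use $S\ge d$ and $n\le Cd\ln\omega$. The total $\ell^2$-error is at most $4\delta$, and Lemma \ref{crypto}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Use the parameters above with $\delta=2^{-8}\sqrt\kappa$. Take $g$ from Lemma \ref{crypto} with $\ell=\lceil\kappa n/2\rceil$. The success probability in Lemma \ref{reduce} is at least $c2^{-\kappa n/2}$, which exceeds $2^{-\kappa(n-2)}$ for large $n$. Also $\ln(\omega/\alpha)\le C_sn$ by \eqref{Phifacts} and \eqref{bits}. Hypothesis (H2) gives
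\[
(S+C_sn)^C\ge2^{\kappa(n-2)}.
\]
If $C_1$ is large, it follows that $S\ge2^{cn}\ge e^{c\Phi(d,K)}$. Choose whichever of $g$ and $-ig$ attains the maximum $S$.

To evaluate the data at $x$, one finds the cell index $j$, computes $g(j)$ and $\varrho(j)$, and multiplies by $d$ elementary factors. The data and their gradients are bounded by $K'^{Cd}$, and $K'\le1/\eps$. Lemmas \ref{crypto}(a) and \ref{circuits}(b) give the bound on $\cN(u_i,\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Take $Q=2$, $P=4$, $D=n=d-1$, $\ell=1$ and $\delta=2^{-7}/\sqrt d$. Fix a smooth, polynomial-time computable function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Let $\varphi$ be the normalized multiple of $\chi(4dx)\chi(4d(1-x))$. Then
\[
\|\varphi\|_\infty^D\le\Bigl(1-\frac1{2d}\Bigr)^{-D/2}\le\sqrt2,\qquad\|\varphi^{(l)}\|_\infty\le C_ld^l.
\]
In particular $\sigma\le Cd^2$. We can thus choose $q$ so that \eqref{omega} holds with $\omega$ comparable to $d^6$.

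Take $g$ from Lemma \ref{crypto}. Since $|g|\le2P^{-D/2}$ and at most one $E_j$ is nonzero at each point, $|\Psi_g|\le4$. In the same way, each partial derivative of order at most $s$ is bounded by $C_s\omega^s$. The choice $\alpha=1/(C_sd^s\omega^{s+1})$ gives the required bounds on the derivatives of the data. For $p$ large, $\eps=d^{-p}$ satisfies \eqref{accuracy}, and the bound on $\cN(u_i^d,\eta)$ follows as in the previous proof.

For each $d$, choose whichever of $g$ and $-ig$ attains the maximum $S$ in Lemma \ref{reduce}. That lemma gives a circuit of size $(C_sS)^C$ that inverts $h$ on $d-3$ bits with probability at least $1/(64d)$. If $S$ were bounded by a fixed power of $d$ for infinitely many $d$, this would contradict (H1).
\end{proof}

\end{document}
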